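# A SHARP THRESHOLD FOR LEARNING SEVERAL SPATIAL PATTERNS UNDER STEADY LIGHT AND SLOW FORGETTING

Claude

*Autonomous unpublished manuscript*

(1) *Introduction.*—Grossberg[1] showed that a certain fully connected network with a time lag learns any single spatial pattern, and that a second pattern, practiced long enough, displaces the first. This note asks what the same network learns when several patterns are practiced in rotation. The difficulty is that the network correlates its own echoes along with its inputs, and so rehearses whatever confusion it has already acquired.

We answer the question when the total illumination is constant, each vertex receives a definite positive share of it in the long run, and the decay rate of the memory traces is zero or tends to zero. The number of vertices, the lag, and the initial data are arbitrary. So is the ratio $\rho\in(0,1)$ of the feedback strength to the decay rate of activity. Stated informally, the results are these:

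(a) *Only the statistics matter:* If the lagged correlations of the input exist, the memory approaches a limit which they determine.

(b) *Weak feedback keeps patterns apart:* If $\rho\le 1/3$, any number of disjoint patterns are learned together, with an error which vanishes as the exposures lengthen.

(c) *Strong feedback blends them:* If $\rho>1/3$, no input of the above kind raises the limiting correlation between cue and response above an explicit number $q(\rho)<1$. The bound is attained. For example, $q(0.5)\approx0.38$ and $q(0.9)\approx0.01$.

(d) *A branching process describes the memory:* For long exposures, the limit is given by the law of the size of a Galton–Watson tree, and $q$ is the extinction probability.

(e) *Steady light and slow forgetting both matter:* A fixed positive decay rate leaves a definite amount of confusion. If brightness and pattern both vary, one periodic input can sustain two different memories, even for arbitrarily small $\rho$.

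The learning theorems of references 1 and 2 concern one pattern at a time. That recurrent signals interfere with storage, and should be weak or suppressed while it takes place, was argued for other models by Treves and Rolls[3] and by Hasselmo, Schnell, and Barkai.[4]

The closest mathematical work concerns unnormalized Hebbian networks without a lag. Galtier, Faugeras, and Bressloff[5] prove convergence for an averaged system, valid under weak connectivity. Their sufficient condition $3S_m'\|W^*\|<1$ for linear stability, with $S_m'$ the maximal gain and $W^*$ the equilibrium weights, anticipates the number 3. Galtier and Wainrib[6] expand the equilibrium of a weakly connected linear network in filtered input correlations, and series (6) below is a counterpart of theirs. For the present network we obtain a unique global limit at every $\rho<1$ and every lag, without periodicity. We also prove that $1/3$ is an exact threshold and determine what is learned beyond it.

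(2) *The Machine.*—Fix $n\ge2$, $\tau\ge0$, $\alpha>\beta>0$, and $u\ge0$, and put $\rho=\beta/\alpha$. With activities $x$ and inputs $I$ written as row vectors, the network of reference 1 is

$$\dot x(t)=-\alpha x(t)+\beta x(t-\tau)Y(t)+I(t),\tag{1}$$

$$y_{ij}(t)=z_{ij}(t)\Big/\sum_{j'} z_{ij'}(t),\tag{2}$$

$$\dot Z(t)=-uZ(t)+\beta\,x(t-\tau)^{T}x(t).\tag{3}$$

Inputs are bounded, measurable, and nonnegative. Initial data are continuous and nonnegative, and $Z(0)$ has positive row sums. Row $Y_i$ of the stochastic matrix $Y$ is the picture that vertex $i$ sends out when it is cued.

We write $|x|=\sum_i|x_i|$, and $\mathbf 1$ for the column of ones. Inequalities between vectors or matrices are entrywise.

To measure how well the machine distinguishes cues, draw a pair $(i,j)$ with probability proportional to $z_{ij}$. Let $m(Z)$ be the *maximal correlation*[7] of the pair, that is, the largest correlation coefficient between a function of $i$ and a function of $j$. It is 0 when all cues recall the same picture. It is 1 when two complementary sets of cues recall disjoint pictures.

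(3) *Movies.*—In reference 1 the pattern is fixed and the brightness varies. We exchange these roles. A *movie* is an input $I(t)=I_0\theta(t)$, where $I_0>0$ is constant and each $\theta(t)$ is a probability vector. Multiplying $x$ and $I$ by a constant, and $Z$ by its square, does not change $Y$. We therefore take $I_0=\alpha-\beta$.

Let $\langle\cdot\rangle=\lim_{T\to\infty}T^{-1}\int_0^T(\cdot)\,dt$. We use two hypotheses:

(A) The mean $\pi=\langle\theta\rangle$ exists, and every $\pi_i>0$.

(B) The correlation $R(\sigma)=\langle\theta(t)^T\theta(t+\sigma)\rangle$ exists for every real $\sigma$.

Two regimes are treated together. In the first, $u=0$ and "Lim" means $\lim_{t\to\infty}$. In the second, $u>0$ and the means in (A) and (B) are required to be uniform: averages over $[t,t+T]$ converge uniformly in $t$, as they do for a periodic movie. A solution with arbitrary initial data is then chosen for each $u$, and

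$$\operatorname{Lim\,sup}=\limsup_{u\to0}\ \limsup_{t\to\infty}.$$

Here $\operatorname{Lim}Y=Y^*$ means $\operatorname{Lim\,sup}\|Y-Y^*\|=0$. Both regimes lie outside the range $u>2(\alpha-\beta)$ of reference 1. Section 8 shows why the present question calls for small $u$.

Define

$$p_k=(1-\rho)\rho^k,\qquad f(\lambda)=\sum_{k,l\ge0}p_kp_l\lambda^{k+l}=\Big(\frac{1-\rho}{1-\rho\lambda}\Big)^2.\tag{4}$$

The numbers $q_0=0$, $q_{N+1}=f(q_N)$ increase to the least fixed point $q$ of $f$ in $[0,1]$. Since $f(\lambda)-\lambda$ has the sign of $(1-\lambda)[\rho^2\lambda^2-\rho(2-\rho)\lambda+(1-\rho)^2]$,

$$q=1\quad(\rho\le\tfrac13),\qquad q=\frac{2-\rho-\sqrt{4\rho-3\rho^2}}{2\rho}<1\quad(\rho>\tfrac13).\tag{5}$$

Moreover $f(\lambda)<\lambda$ for $q<\lambda<1$.

THEOREM 1. *In either regime, for every movie satisfying (A) and arbitrary initial data,*

$$\operatorname{Lim\,sup}\ m(Z(t))\le q.$$

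To describe the memory itself, let $T_k$ be $k\tau$ plus the sum of $k+1$ independent exponential times of rate $\alpha$. Let $T_l'$ be an independent copy of $T_l$. Put $\Pi=\operatorname{diag}\pi$ and

$$C_{kl}=E\,R(\tau+T_k-T_l'),\qquad F(Y)=\sum_{k,l\ge0}p_kp_l\,(Y^T)^kC_{kl}Y^l.\tag{6}$$

THEOREM 2. *In either regime, for every movie satisfying (A) and (B), the limit $Y^*=\operatorname{Lim}Y(t)$ exists and is independent of the initial data. If $Y^{(0)}=\mathbf 1\pi$ and $Y^{(N+1)}=\Pi^{-1}F(Y^{(N)})$, then in the operator norm of $L^2(\pi)$,*

$$\|Y^*-Y^{(N)}\|\le q-q_N.\tag{7}$$

The proofs occupy Sections 5–7. The threshold has the following interpretation. A unit of activity entered the machine as an input and has since crossed $k$ edges with probability $p_k$. A new memory trace is a product of two such units, and so depends on $k+l$ older traces. Its ancestry is a branching process with generating function $f$ and mean $2\rho/(1-\rho)$. When $\rho>1/3$, the ancestry can be infinite.

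(4) *Slide Shows and Lists.*—Let $\varphi^1,\dots,\varphi^r$ be probability vectors whose supports cover all vertices. A *slow slide show* is a movie which takes these values with long-run frequencies $w_1,\dots,w_r>0$ and changes its value $o(T)$ times in $[0,T]$. The order of the slides is otherwise arbitrary. Put

$$\pi=\sum_\mu w_\mu\varphi^\mu,\qquad K=\Pi^{-1}\sum_\mu w_\mu(\varphi^\mu)^T\varphi^\mu .$$

Row $i$ of $K$ averages the slides in proportion to the light that they give to vertex $i$. Thus $K$ is what would be learned if there were no echoes.

COROLLARY 1. *For $u=0$ and any slow slide show,*

$$Y^*=\sum_{N\ge1}h_NK^N+(1-q)\mathbf 1\pi,\qquad h_N=\frac1N\binom{3N-2}{N-1}\rho^{N-1}(1-\rho)^{2N}.\tag{8}$$

*Proof:* For fixed $\sigma$ we have $\theta(t+\sigma)=\theta(t)$ outside a set of density zero. Hence (B) holds and $C_{kl}=\Pi K$. The operator $K$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$.

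Take an eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\kappa$. The matrices $Y^{(N)}$ act on it as the numbers $\lambda_0=0$, $\lambda_{N+1}=\kappa f(\lambda_N)$. These increase to the least nonnegative root of $\lambda=\kappa f(\lambda)$. By the total progeny formula,[8] this root is $\sum h_N\kappa^N$, where $Nh_N$ is the coefficient of $\lambda^{N-1}$ in $f(\lambda)^N$. This gives the stated $h_N$. Taking $\kappa=1$ shows that $\sum h_N=q$, so both sides of (8) also fix $\mathbf 1$. ∎

COROLLARY 2. *Suppose in addition that $r\ge2$ and the slides have disjoint supports. Then $m(Z(t))\to q$, and for $i$ in the support of $\varphi^\mu$,*

$$Y_i^*=q\varphi^\mu+(1-q)\pi.\tag{9}$$

*Thus the slides are learned perfectly if and only if $\beta\le\alpha/3$, and Theorem 1 is sharp for every $\rho$.*

*Proof:* Now $K_i=\varphi^\mu$, and $K$ is an orthogonal projection of rank $r$. So (8) becomes $Y^*=qK+(1-q)\mathbf 1\pi$, which has norm $q$ on the orthogonal complement of $\mathbf 1$. By Lemma 2 below, $Z(t)/(\beta t)\to\Pi Y^*$. ∎

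The same threshold governs periodic practice and the learning of a list in its correct order.

COROLLARY 3. *Let $r\ge2$ disjoint slides covering all vertices be shown cyclically, each for a time $L$. Let $Y^*$ be the limit in either regime, and let $i$ lie in the support of $\varphi^\mu$.*

(a) *If $L\to\infty$ with $\tau$ fixed, then $Y_i^*\to q\varphi^\mu+(1-q)\pi$.*

(b) *If $L=\tau\to\infty$, then $Y_i^*\to q\varphi^{\mu+1}+(1-q)\pi$, with indices modulo $r$.*

*Proof:* Let $S_\nu$ be the matrix whose row $i$ is $\varphi^{\mu+\nu}$. Then $S_\nu S_{\nu'}=S_{\nu+\nu'}$, and the adjoint of $S_\nu$ in $L^2(\pi)$ is $S_{-\nu}$. In case (a), $C_{kl}\to\Pi S_0$. In case (b), $C_{kl}\to\Pi S_{1+k-l}$, because the law of $T_k-k\tau$ does not depend on $\tau$.

By induction and dominated convergence, $Y^{(N)}\to q_NS+(1-q_N)\mathbf 1\pi$, where $S=S_0$ in case (a) and $S=S_1$ in case (b). The bound (7) is independent of $L$ and $\tau$, so we may let $N\to\infty$. ∎

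(5) *The Averaged Equation.*—Write any input as $I=(\alpha-\beta)\theta$, and set $\theta(t)=\theta(0)$ for $t<0$. For a stochastic matrix $P$ and a time $t_0$, define

$$\theta^{[k]}(t)=E\,\theta(t-T_k),\qquad \tilde\theta^{[k]}(t)=E[\theta(t-T_k);\ T_k\le t-t_0],$$

$$x^P(t)=\sum_{k\ge0}p_k\theta^{[k]}(t)P^k.$$

LEMMA 1. *The activity $x$ is bounded, and for a movie $|x(t)|\to1$. On any interval $[t_0,t_1]$ the following hold.*

(a) *If $\|Y(t)-P\|\le\delta$ throughout, then $|x(t)-x^P(t)|\le C(\delta+e^{-\gamma(t-t_0)})$. The constants $C,\gamma>0$ depend only on $n,\alpha,\beta,\tau$, a bound for $\theta$, and a bound for $x$ on $[t_0-\tau,t_1]$.*

(b) *If $Y(t)\ge\lambda P$ throughout, where $\lambda\ge0$, then $x(t)\ge\sum_kp_k\lambda^k\tilde\theta^{[k]}(t)P^k$.*

*Proof:* Equation (1) is equivalent to

$$x(t)=e^{-\alpha(t-t_0)}x(t_0)+\int_{t_0}^t\alpha e^{-\alpha(t-v)}\big[(1-\rho)\theta(v)+\rho\,x(v-\tau)Y(v)\big]dv.$$

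Substituting this into itself repeatedly and discarding nonnegative terms gives (b).

The function $x^P$ satisfies the same equation with $P$ in place of $Y$. Stochastic matrices do not increase $|\cdot|$, so $\Delta=|x-x^P|$ obeys

$$\Delta(t)\le e^{-\alpha(t-t_0)}\Delta(t_0)+\int_{t_0}^t\alpha e^{-\alpha(t-v)}[\rho\,\Delta(v-\tau)+O(\delta)]\,dv.$$

If $\gamma+\beta e^{\gamma\tau}<\alpha$ and $C$ is large, the bound in (a) is a supersolution. The same comparison bounds $|x|$. For a movie, $w=|x|-1$ solves $\dot w=-\alpha w+\beta w(t-\tau)$, and so tends to zero. ∎

Until the end of Section 7, the input is a movie satisfying (A). Introduce a *learning time* $s$ and rescaled traces $W$ by

$$s=\log t,\quad W=\frac{Z}{\beta t}\quad(u=0);\qquad s=ut,\quad W=\frac{uZ}{\beta}\quad(u>0).$$

With a prime for $d/ds$, equation (3) becomes

$$W'=x(t-\tau)^Tx(t)-W.\tag{10}$$

We write $o(1)$ for a quantity whose Lim is zero. A statement holds *late* if it holds for all large $t$, once $u$ is small enough in the second regime. If a bounded function $\psi$ has a mean, uniform in the second regime, then for each fixed $\eta>0$,

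$$\int_s^{s+\eta}(\psi-\langle\psi\rangle)\,ds=o(1).\tag{11}$$

For $u=0$ this follows by integration by parts. By dominated convergence, (11) applies to $\theta^{[k]}$, with mean $\pi$. Under (B) it also applies to $\theta^{[k]}(t-\tau)^T\theta^{[l]}(t)$, with mean $C_{kl}$.

Let $d$ and $c$ be the row vectors of row sums and column sums of $W$, so that $dY=c$. By (10), $|d|=1+o(1)$. Lemma 1(b) with $\lambda=0$ gives $x\ge p_0\theta^{[0]}-o(1)$. Hence, by (10) and (11),

$$d\ge(1-\rho)\pi-o(1).$$

Thus $W$ and $Y$ are, late, bounded and Lipschitz in $s$, with constants independent of $u$.

We pass to limits of translates, as in the theory of stochastic approximation.[9] Take $s_\nu\to\infty$, and $u_\nu\to0$ in the second regime. Choose $s_\nu$ so large that the late estimates in use hold on $[s_\nu-\nu,\infty)$, with errors tending to zero. A subsequence of $W(s_\nu+\cdot)$ converges locally uniformly on the whole line. We call its limit a *limit orbit*, and again denote it by $W$. Since $s_\nu$ may be taken as large as we please, any failure of an assertion about Lim is witnessed by a limit orbit.

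LEMMA 2. *Every limit orbit satisfies*

$$W'=\sum_{k,l}p_kp_l(Y^T)^kC_{kl}(s)Y^l-W,\tag{12}$$

*where, for almost every $s$, each $C_{kl}(s)$ is nonnegative with row and column sums $\pi$. Under (B), $C_{kl}(s)=C_{kl}$. Moreover $d\equiv c\equiv\pi$ on every limit orbit, so that $\operatorname{Lim}d=\operatorname{Lim}c=\pi$.*

*Proof:* Along a further subsequence, each product $\theta^{[k]}(t-\tau)^T\theta^{[l]}(t)$, regarded as a function of translated learning time, has a weak-$*$ limit $C_{kl}(s)$. The row and column sums of the product are $\theta^{[k]}(t-\tau)$ and $\theta^{[l]}(t)$. So (11) gives the assertions about $C_{kl}(s)$.

An interval of fixed length in $t$ has length $o(1)$ in $s$. Lemma 1(a), with $P=Y(t)$, therefore allows us to replace $x(t-\tau)$ and $x(t)$ in (10) by $x^P(t-\tau)$ and $x^P(t)$, with error $o(1)$. Since $Y$ converges locally uniformly, the integrated equation passes to the limit and gives (12).

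Put $\Phi=\sum p_kY^k=(1-\rho)(\mathrm{Id}-\rho Y)^{-1}$. Summing (12) over rows and over columns gives

$$d'=\pi\Phi-d,\qquad c'=\pi\Phi-c.$$

The difference $d-c$ is bounded on the whole line, so it vanishes. Hence $dY=d$, the matrix $Y$ is a contraction of $L^2(d)$, and $d'=(\pi-d)\Phi$.

Let $\Lambda=\sum\pi_i\log(\pi_i/d_i)\ge0$, let $h_i=\pi_i/d_i-1$, and let $v=\Phi h$. Since $h=(v-\rho Yv)/(1-\rho)$, we have

$$(h,v)_d\ge\|v\|_d^2,\qquad \|h\|_d\le\frac{1+\rho}{1-\rho}\|v\|_d.$$

Also $\Lambda\le\sum\pi_ih_i=\|h\|_d^2$. Using $\sum d_i'=0$, we obtain

$$\Lambda'=-(h,v)_d\le-\Big(\frac{1-\rho}{1+\rho}\Big)^2\Lambda.$$

As $d\ge(1-\rho)\pi$, the function $\Lambda$ is bounded on the whole line. Hence $\Lambda\equiv0$. ∎

(6) *The Instability of a Perfect Memory.*—For disjoint slides, the perfect memory $Y=K$ solves (12) at every $\rho$. Averaging alone cannot exclude it. We need an estimate for the original equations whose errors are small *relative to* the confusion already present.

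For a nonnegative row vector $\omega$ and a column vector $b$, put

$$V_\omega(b)=\min_{\xi\in\mathbb R}\sum_j\omega_j(b_j-\xi)^2.$$

This is homogeneous, increasing, and superadditive in $\omega$. It is the variance of $b$ when $|\omega|=1$. Define

$$Q_W(a,b)=\sum_{i,j}W_{ij}(a_i-b_j)^2,$$

$$g(W)=\min_{V_\pi(b)=1}\ \min_aQ_W(a,b)=\min_{V_\pi(b)=1}\sum_iV_{W_i}(b).$$

If $d=c=\pi$, the last sum is $V_\pi(b)-V_\pi(Yb)$, and so $g(W)=1-m(W)^2$.

LEMMA 3. *If $\rho>1/3$, there is a $g_0>0$, depending only on $\rho$, such that $g(W)\ge g_0$ late.*

*Proof:* Since $\sum kp_k=\rho/(1-\rho)>1/2$, we can fix $N$ with $G_0=\sum_{k\le N}kp_k>1/2$. Let $\eta>0$ be a small constant, to be chosen below, and put $\lambda=e^{-2\eta}$.

Consider a window $J=[s_0,s_0+\eta]$ beginning at real time $t_0$, and let $P=Y(t_0)$. If the window is late, the following hold on it:

(i) $|x(t)|\ge\lambda$ and $|x(t-\tau)|\ge\lambda$.

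(ii) The vectors $d$, $c$, and $\pi P$ lie between $\lambda\pi$ and $\pi/\lambda$.

(iii) $Y\ge\lambda P$.

(iv) For $k\le N$, both $\int_J\tilde\theta^{[k]}(t)\,ds$ and $\int_J\tilde\theta^{[k]}(t-\tau)\,ds$ are at least $\lambda\eta\pi$.

Statements (i) and (ii) follow from Lemmas 1 and 2. Statement (iii) follows from $W(s)\ge e^{-\eta}W(s_0)$ and $d=\pi+o(1)$. Statement (iv) follows from (11), since $|\theta^{[k]}(t)-\tilde\theta^{[k]}(t)|=\Pr(T_k>t-t_0)$ is integrable over $t\ge t_0-\tau$, and $ds/dt=o(1)$.

Suppose that $g=g(W(s_0))\le\eta$. We show that $g$ increases by a fixed factor across the window.

*Confusion accumulates along echoes.* Put $U_k(b)=\sum_i\pi_iV_{(P^k)_i}(b)$. We claim that

$$U_k(b)\ge\lambda^k\big[1-(1-g)^k\big]V_\pi(b).\tag{13}$$

This is trivial for $k=0$. The law of total variance, conditioned on the first step of the chain $P$, gives with (ii)

$$U_k(b)\ge\lambda g\,V_\pi(P^{k-1}b)+\lambda U_{k-1}(b).$$

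The same law, conditioned on the starting point, gives

$$V_\pi(P^{k-1}b)+U_{k-1}(b)=V_{\pi P^{k-1}}(b)\ge\lambda^{k-1}V_\pi(b).$$

Thus $U_k(b)\ge\lambda^kgV_\pi(b)+\lambda(1-g)U_{k-1}(b)$, and (13) follows by induction. The bracket in (13) is at least $kg(1-\eta)^k$.

*Both ends of an edge contribute.* For independent random variables, the mean square of the difference is at least the sum of the variances. By (i),

$$Q_{x(t-\tau)^Tx(t)}(a,b)\ge\lambda\big[V_{x(t-\tau)}(a)+V_{x(t)}(b)\big].$$

By (iii), Lemma 1(b), and superadditivity,

$$V_{x(t)}(b)\ge\sum_{k\le N}p_k\lambda^k\sum_i\tilde\theta_i^{[k]}(t)\,V_{(P^k)_i}(b).$$

The same bound holds with $t-\tau$ and $a$ in place of $t$ and $b$; its right side is zero when $t-\tau<t_0$. Integrating (10) and using (iv) and (13), we find

$$Q_{W(s_0+\eta)}(a,b)\ge e^{-\eta}\Big\{Q_{W(s_0)}(a,b)+\eta\,G_\eta\,g\,[V_\pi(a)+V_\pi(b)]\Big\},\tag{14}$$

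where $G_\eta=\sum_{k\le N}kp_k\lambda^{2k+2}(1-\eta)^k$. Note that $G_\eta\to G_0$ as $\eta\to0$.

*Growth.* Let $a,b$ attain $g_1=g(W(s_0+\eta))$, with $V_\pi(b)=1$. If $g_1\ge2\eta$, then $g_1\ge2g$. Otherwise, the triangle inequality in $L^2(W(s_0+\eta))$ gives $V_d(a)^{1/2}\ge V_c(b)^{1/2}-g_1^{1/2}$. By (ii), it follows that $V_\pi(a)\ge\lambda(\sqrt\lambda-\sqrt{2\eta})^2$. Then (14) yields

$$g_1\ge e^{-\eta}\Big\{1+\eta G_\eta\big[1+\lambda(\sqrt\lambda-\sqrt{2\eta})^2\big]\Big\}\,g.$$

The factor multiplying $g$ is $1+(2G_0-1)\eta+O(\eta^{3/2})$. Fix $\eta$ so small that it exceeds 1.

By (A), every $x_i$ is eventually positive. Hence so is every $z_{ij}$, and so is $g(W)$. Over successive late windows, $g$ grows geometrically whenever it starts at or below $\eta$. By (10), it never falls within a window below $e^{-\eta}$ times its starting value. Therefore $g(W)\ge e^{-2\eta}\eta$ late. ∎

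(7) *Proof of Theorems 1 and 2.*—Let $H$ be the orthogonal complement of $\mathbf 1$ in $L^2(\pi)$. A stochastic matrix with stationary vector $\pi$ preserves $H$, has norm at most 1 there, and is determined by its restriction to $H$.

On a limit orbit, Lemma 2 gives $W=\Pi Y$ and $\pi Y=\pi$. Let $M(s)$ and $B_{kl}(s)$ be the restrictions to $H$ of $Y(s)$ and $\Pi^{-1}C_{kl}(s)$. Then $m(W)=\|M\|$ and $\|B_{kl}\|\le1$. The adjoint $M^\dagger$ is the restriction of $\Pi^{-1}Y^T\Pi$. Since the orbit is bounded, (12) becomes

$$M(s)=\int_{-\infty}^se^{-(s-v)}\sum_{k,l}p_kp_l\,M^\dagger(v)^kB_{kl}(v)M(v)^l\,dv.\tag{15}$$

Thus $\bar m=\sup_s\|M(s)\|$ satisfies $\bar m\le f(\bar m)$ and $\bar m\le1$. If $\rho\le1/3$, then $\bar m\le1=q$. If $\rho>1/3$, Lemma 3 gives $\bar m^2\le1-g_0$. Since $f(\lambda)<\lambda$ on $(q,1)$, we again have $\bar m\le q$. The function $m$ is invariant under scaling and is continuous where the row and column sums are positive. This proves Theorem 1.

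Now assume (B), so that the $B_{kl}$ are constant. By induction, each $Y^{(N)}$ is stochastic with stationary vector $\pi$. Its restriction $M_N$ to $H$ satisfies

$$M_0=0,\qquad M_{N+1}=\sum_{k,l}p_kp_l(M_N^\dagger)^kB_{kl}M_N^l,\qquad\|M_N\|\le q_N.$$

We claim that $\|M(s)-M_N\|\le q-q_N$ for all $s$. The case $N=0$ has just been proved. Given the claim for $N$, write $M=M_N+(M-M_N)$ and expand the products. This gives

$$\big\|(M^\dagger)^kB_{kl}M^l-(M_N^\dagger)^kB_{kl}M_N^l\big\|\le q^{k+l}-q_N^{k+l}.$$

By (15), $\|M(s)-M_{N+1}\|\le f(q)-f(q_N)=q-q_{N+1}$, as claimed.

Since $q_N\to q$, every limit orbit is constant, with $Y=\lim_NY^{(N)}$. This proves Theorem 2, including the critical case $\rho=1/3$. ∎

(8) *Fast Forgetting and Unsteady Light.*—We first show that sharp and lasting discrimination requires $u/\alpha$ to be small. For a feature $b$ of the response, such as the indicator of one slide, $V_c(b)$ is its variance in the memory. The part of this variance that the cue leaves unexplained is $\sum_iV_{W_i}(b)$.

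PROPOSITION 1. *For fixed $u>0$, any movie, and any fixed $b$, as $T\to\infty$,*

$$\int_0^T\sum_iV_{W_i}(b)\,dt\ge\frac{u^2}{u^2+\alpha^2}\int_0^TV_c(b)\,dt-o(T).$$

*Proof:* We ignore an initial interval, and all integral relations below hold up to $o(T)$. The vector $X=x/|x|$ obeys $\dot X=A(t)(\omega-X)$, where $\omega(t)$ is a probability vector and $A(t)\to\alpha$. Put $\psi=Xb$ and $V=V_X(b)$. Then

$$\dot V=A\Big[\sum_j\omega_j(b_j-\psi)^2-V\Big]\ge\dot\psi^2/A-AV,$$

so $\int\dot\psi^2\le\alpha^2\int V$.

With an error tending to zero, we may replace $c$ by a probability vector solving $\dot c=u(X-c)$. Then $\chi=\psi-cb$ satisfies $\dot\chi+u\chi=\dot\psi$, whence $u^2\int\chi^2\le\int\dot\psi^2$. The derivative of $V_c(b)$ is $u[V+\chi^2-V_c(b)]$. Hence

$$\int V_c(b)\le(1+\alpha^2/u^2)\int V.$$

Finally, superadditivity gives

$$\sum_iV_{W_i(t)}(b)\ge\int_0^tue^{-u(t-v)}|x(v-\tau)|\,|x(v)|\,V(v)\,dv,$$

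and the right side integrates to $\int V$. ∎

With a single pattern, the brightness may fluctuate widely without affecting what is learned.[1] With several patterns, it can make the memory depend permanently on the initial data.

THEOREM 3. *Let $n=5$. For every sufficiently small $\rho>0$ there are a lag $\tau$ and a periodic input of nonconstant brightness with the following property. For $u=0$, and for every sufficiently small $u>0$, there are two nonempty open sets of initial data such that $y_{12}(t)>2/5$ for all $t\ge0$ on the first, and $y_{12}(t)<1/10$ for all $t\ge0$ on the second.*

*Proof:* Let $e_i$ be the unit row vectors and put $\ell=100/\rho^2$. Let $A$ be the $5\times5$ adjacency matrix of the edges

$$1\to2,\quad2\to3,\quad2\to4,\quad3\to4,\quad4\to1,\quad4\to2.$$

The input is constant on frames of length $\tau$. One period consists of nine episodes, separated by dark gaps:

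- $(e_i,e_j)$ for each of the six edges $i\to j$;
- $(e_1,0,0,\ell e_5)$ and $(e_3,0,0,\ell e_5)$;
- $(\ell e_5,\ell e_5)$.

The mean of $x^P(t-\tau)^Tx^P(t)$ is still $F(P)$, as defined in (6). For given $\rho$, let the gaps contain many frames, then take $\tau$ large, and multiply the input by a suitable constant. By dominated convergence, $F$ is then as close as we please, uniformly in stochastic $Y$, to

$$F_0(Y)=\sum_{k,l}\rho^{k+l}(Y^T)^kR_{1+k-l}Y^l.$$

Here $R_\nu$ sums the products of frames which lie $\nu$ apart within one episode. Thus $R_{-\nu}=R_\nu^T$, and the only nonzero $R_\nu$ with $\nu\ge0$ are

$$R_0=D+4\ell^2e_5^Te_5,\qquad R_1=A+\ell^2e_5^Te_5,\qquad R_3=\ell(e_1+e_3)^Te_5,$$

where $D$ is a fixed diagonal matrix.

Let $\mathcal B$ be the set of nonnegative matrices $W$ such that, for $i,j\le4$,

$$|W_{ij}-A_{ij}|\le\delta,\qquad W_{5j}\le1,\qquad \ell^2/2\le W_{55}\le2\ell^2,$$

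$$W_{15},W_{25}\le1,\qquad14\le W_{35},W_{45}\le100.$$

On $\mathcal B$ we have $1-y_{55}\le8/\ell^2$, so $e_5Y^k$ has mass at most $8k/\ell^2$ off vertex 5. The terms of $F_0$ containing $\ell^2$ therefore contribute $\ell^2(1+O(\rho))$ to the entry $(5,5)$, and $O(\rho)$ to every other entry. The remaining terms sum to

$$A+100\big[(e_1+e_3)Y^2\big]^Te_5+O(\rho).$$

In particular, up to errors $O(\delta+\rho)$,

$$(F_0)_{35}=(F_0)_{45}=\frac{100}{(1+W_{15})(2+W_{25})}\in\Big[\frac{50}{3},\,50\Big],$$

$$(F_0)_{15}=(F_0)_{25}=\frac{100}{(1+W_{35})(2+W_{45})}\le\frac5{12}.$$

Choose $\delta$ small, then $\rho$ small, and then the gaps and $\tau$. For every $W\in\mathcal B$, the matrix $F(Y)$ now satisfies the displayed inequalities defining $\mathcal B$ with a fixed positive margin.

Start with $|x|<1$ on $[-\tau,0]$ and with $W$ in a small neighborhood of an interior point of $\mathcal B$. If $u=0$, use $s=\log(t+t_*)$ and $W=Z/[\beta(t+t_*)]$ with $t_*$ large. In either case (10) holds, and $ds/dt\le\varepsilon$ with $\varepsilon$ as small as we please.

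While $W\in\mathcal B$, the matrix $Y$ is Lipschitz in $s$. By Lemma 1(a) and periodicity, the integral of $x(t-\tau)^Tx(t)-F(Y)$ over any $s$-interval of length $\eta$ is $O(\eta^2)$, plus a term which tends to zero with $\varepsilon$ uniformly in the interval. Summing over such intervals, we see that $W(s)$ differs from

$$e^{-(s-s_0)}W(s_0)+\int_{s_0}^se^{-(s-v)}F(Y(v))\,dv$$

by an amount which tends to zero with $\varepsilon$, uniformly in $s$. This expression is an average of matrices satisfying the inequalities with a fixed margin. Since $W$ remains nonnegative, it never leaves $\mathcal B$ when $\varepsilon$ is small. On $\mathcal B$,

$$y_{12}\ge\frac{1-\delta}{2+4\delta}>\frac25.$$

The map $F_0$ commutes with the exchange $1\leftrightarrow3$, $2\leftrightarrow4$. The same argument therefore applies, with the same input, to the image of $\mathcal B$ under this exchange. There $y_{12}\le(1+\delta)/14<1/10$. ∎

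---

[1] Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, 59, 368 (1968).

[2] Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

[3] Treves, A., and E. T. Rolls, "Computational constraints suggest the need for two distinct input systems to the hippocampal CA3 network," *Hippocampus*, 2, 189 (1992).

[4] Hasselmo, M. E., E. Schnell, and E. Barkai, "Dynamics of learning and recall at excitatory recurrent synapses and cholinergic modulation in rat hippocampal region CA3," *J. Neurosci.*, 15, 5249 (1995).

[5] Galtier, M. N., O. D. Faugeras, and P. C. Bressloff, "Hebbian learning of recurrent connections: a geometrical perspective," *Neural Computation*, 24, 2346 (2012); arXiv:1102.0166, Theorems 4.1 and 4.2.

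[6] Galtier, M., and G. Wainrib, "Multiscale analysis of slow-fast neuronal learning models with noise," *J. Math. Neurosci.*, 2, article 13 (2012).

[7] Rényi, A., "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, 10, 441 (1959).

[8] Dwass, M., "The total progeny in a branching process and a related random walk," *J. Appl. Probab.*, 6, 682 (1969).

[9] Benaïm, M., "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, vol. 1709 (Berlin: Springer, 1999), p. 1.
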